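\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\Alg}{\mathbb{A}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{Time-Bounded Reachability of Linear Systems with Algebraic Data:\\
a Short Decidability Proof under Schanuel's Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of a theorem of Chen and Ge: under Schanuel's Conjecture, reachability of a semi-algebraic set within a bounded time interval is decidable for linear systems $\xi'=A\xi+u$ with algebraic data and trigonometric-exponential polynomial input. Their initial set is a point or an open semi-algebraic set; here it may be any semi-algebraic set. The difficulty is to detect the tangential roots of a real exponential polynomial $f$. Instead of factorizing $f$, we write $f'/f$ in lowest terms as $h/g$. On an interval where $g$ does not vanish, $f$ has no root. On an interval where $h$ does not vanish, $f$ has at most one root, and the signs of $f$ and $f'$ at the endpoints reveal it. The conjecture is needed only to show that every sufficiently fine grid consists of such intervals.
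\end{abstract}

\end{frontmatter}

\section{Introduction}

A hybrid system alternates between discrete transitions and continuous evolution, and it is safe if no trajectory leads from an initial state to an unsafe one. Safety is undecidable in general (see \cite{HKPV}), so one looks for classes of dynamics in which it can be decided. A basic class consists of the linear systems
\begin{equation}\label{eq:system}
\xi'=A\xi+u,
\end{equation}
with state $\xi(t)\in\mathbb{R}^n$, a constant $n\times n$ matrix $A$, and a prescribed input $u(t)$.

Write $\phi(x,t)$ for the solution with $\xi(0)=x$. The states reached from an initial set $X$ during a time interval $J$ form the set
\[
\operatorname{Post}_J(X)=\{\phi(x,t)\mid x\in X,\ t\in J\}.
\]
For an unsafe set $Y$, the reachability problem asks whether $\operatorname{Post}_J(X)\cap Y\neq\emptyset$.

Let $\Alg\subset\mathbb{C}$ be the field of algebraic numbers. We consider instances of the following kind.
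\begin{enumerate}
\item[(H1)] The entries of $A$ are real algebraic numbers. There is no further restriction on its eigenvalues or its Jordan form.
\item[(H2)] Each component of $u$ is a real-valued trigonometric-exponential polynomial, that is, a real-valued finite sum of terms $ct^de^{\lambda t}\sin(\mu t)$ and $ct^de^{\lambda t}\cos(\mu t)$ with $c,\lambda,\mu\in\Alg$ and integers $d\geq0$.
\item[(H3)] $X$ and $Y$ are semi-algebraic, given by Boolean combinations of polynomial equations and inequalities with real algebraic coefficients.
\item[(H4)] $J\subset[0,\infty)$ is a bounded interval with algebraic endpoints. It may be open, closed or half-open.
\end{enumerate}

Lafferriere, Pappas and Yovine \cite{LPY} decided reachability by real quantifier elimination for certain systems in which $A$ is nilpotent, or diagonalizable with rational or purely imaginary rational eigenvalues. Gan et al.\ \cite{Gan15,Gan18} treated real eigenvalues by combining cylindrical algebraic decomposition (CAD) with root isolation based on Rolle's Theorem. These works do not bound the time.

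Chonev, Ouaknine and Worrell \cite{COW} showed, under Schanuel's Conjecture, that one can decide whether a real exponential polynomial has a root in a bounded interval (see also \cite{COW23}). The proof in \cite{COW} factorizes the function into irreducibles and shows that their nonzero roots are simple. The factors need not be real-valued, so they are divided into three types according to their behaviour under conjugation. The third type is handled with a complex logarithm.

Guan and Yu \cite{GY} and Xu et al.\ \cite{XMGY} isolate the real roots of such functions under the same conjecture, in order to verify Markov chains. The procedure of \cite{XMGY} also starts from irreducible factors.

Chen and Ge \cite{CG} decided the reachability problem, under Schanuel's Conjecture, when $X$ is a point or is open. We have made explicit in (H1)--(H4) the algebraicity of the data that their algorithms require. They normalize square-free factors to make them real-valued, decide the sign of each factor by upper and lower Taylor polynomials, and then apply root isolation and openCAD.

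Conditional decidability can also be deduced from an extension of the theorem of Macintyre and Wilkie \cite{MW} to restricted sine and cosine, as in \cite[Appendix B]{DC}. That extension decides a whole first-order theory and contains the difficulty of the present problem; see \cite[Section 3.1]{MSS} for its statement and a comment on the availability of its proof. We do not use it.

In this paper we prove that, under Schanuel's Conjecture, reachability is decidable for all instances satisfying (H1)--(H4) (Theorem~\ref{thm:main}). The contribution is the proof. Cancelling one fraction gives an identity
\[
g f'=h f
\]
in which $g$ and $h$ have no common root, and Rolle's Theorem is then applied to $f$ itself. We only need to know where $g$ and $h$ are nonzero, so it does not matter that they are complex-valued. This removes the factorization, the proof that factors have simple roots, the analysis of conjugate factors, and the upper and lower Taylor polynomials.

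Several ingredients are borrowed. Lemma~\ref{lem:coprime} is essentially \cite[Proposition 5]{COW} and \cite[Lemma 2.4]{CG}, and we include its short proof by the same elimination argument. Sampling with a Lipschitz bound is used in \cite{COW}. Passing to $f/f'$ to deal with multiple roots goes back to Schr\"oder \cite{Sch}. Cancelling $\gcd(f,f')$ and watching the sign of $ff'$ are familiar from Sturm's Theorem (see \cite{BPR}). Eliminating the initial state by quantifier elimination is standard, as in \cite{LPY}.

Besides elementary algebra and analysis, we use two classical results: the Lindemann--Weierstrass Theorem and Tarski's quantifier elimination. The latter takes the place of openCAD in \cite{CG}.

Section 2 constructs $g$ and $h$. Section 3 uses them to find the signs taken by finitely many real exponential polynomials. Section 4 applies this to reachability, and Section 5 concludes.

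\section{Exponential polynomials}

\subsection{Values and common roots}

\begin{definition}
An \emph{exponential polynomial} (EP) is a finite sum
\begin{equation}\label{eq:ep}
f(t)=\sum_j c_j\,t^{d_j}e^{\lambda_jt},\qquad c_j,\lambda_j\in\Alg,\quad d_j\in\mathbb{Z}_{\geq0}.
\end{equation}
It is \emph{real} if $f(t)\in\mathbb{R}$ for all $t\in\mathbb{R}$.
\end{definition}

By Euler's formula, the components of $u$ in (H2) are real EPs. Sums, products, derivatives and integrals from $0$ of EPs are EPs, and so is $|f(t)|^2$ as a function of real $t$. All of them can be computed. The functions $t^de^{\lambda t}$ are linearly independent, so collecting terms shows whether an EP is identically zero. An EP that is not identically zero is called \emph{nonzero}. Being entire, it has finitely many roots in any bounded interval.

We use the standard exact algorithms for number fields, including linear algebra over $\mathbb{Q}$ and greatest common divisors of multivariate polynomials (see \cite{Cohen,GCL}).

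\medskip
\noindent\textbf{Lindemann--Weierstrass Theorem} \cite[Theorem 1.4]{Baker}\textbf{.}
\emph{If $\alpha_1,\dots,\alpha_s\in\Alg$ are distinct, then $e^{\alpha_1},\dots,e^{\alpha_s}$ are linearly independent over $\Alg$.}

\begin{lemma}\label{lem:value}
The sign of a real EP at a rational point can be computed.
\end{lemma}

\begin{proof}
Write the value as $\sum_j\beta_je^{\alpha_j}$ with $\beta_j\in\Alg$ and distinct $\alpha_j\in\Alg$. It is zero exactly when all $\beta_j$ are zero. Otherwise, approximate it with increasing precision until its sign is determined.
\end{proof}

\noindent\textbf{Schanuel's Conjecture.}
\emph{For $\mathbb{Q}$-linearly independent $a_1,\dots,a_r\in\mathbb{C}$, the transcendence degree of $\mathbb{Q}(a_1,\dots,a_r,e^{a_1},\dots,e^{a_r})$ over $\mathbb{Q}$ is at least $r$.}

\medskip
As in \cite{CG}, we take this statement as a hypothesis.\footnote{The preprint \cite[Section 3.1]{Report} reports that the conjecture was proved in 2026. We have not verified this report and do not rely on it.} It enters only through the next lemma. For $\mathbb{Q}$-linearly independent $\omega_1,\dots,\omega_r\in\Alg$, where $r\geq0$, put
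\[
z(t)=(t,e^{\omega_1t},\dots,e^{\omega_rt}).
\]

\begin{lemma}\label{lem:coprime}
Assume Schanuel's Conjecture. If $P,Q\in\Alg[y_0,\dots,y_r]$ are coprime and $\tau\neq0$, then $P(z(\tau))$ and $Q(z(\tau))$ are not both zero.
\end{lemma}

\begin{proof}
The field $\Alg(z(\tau))$ contains the $\mathbb{Q}$-linearly independent numbers $\omega_1\tau,\dots,\omega_r\tau$ and their exponentials. Its transcendence degree over $\mathbb{Q}$, and hence over $\Alg$, is therefore at least $r$. So there is an index $l\in\{0,\dots,r\}$ such that the coordinates of $z(\tau)$ other than the $l$-th are algebraically independent over $\Alg$.

Let $D=\Alg[y_j: j\neq l]$, with fraction field $K$. By Gauss's Lemma, $P$ and $Q$ remain coprime in $K[y_l]$. Clearing denominators in a B\'ezout identity gives
\[
UP+VQ=R,\qquad U,V\in D[y_l],\quad 0\neq R\in D.
\]
By the choice of $l$, the right side does not vanish at $z(\tau)$.
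\end{proof}

\subsection{The logarithmic derivative in lowest terms}

\begin{theorem}\label{thm:pair}
Given a nonzero EP $f$, one can compute EPs $p,q$ and an integer $k\geq0$ such that $g=p/t^k$ and $h=q/t^k$ are entire and have the following properties.
\begin{enumerate}
\item[1)] $gf'=hf$.
\item[2)] If Schanuel's Conjecture holds, then $g$ and $h$ have no common root.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a basis of the $\mathbb{Q}$-span of the exponents $\lambda_j$ of $f$. Dividing it by a common denominator, we obtain a basis $\omega_1,\dots,\omega_r$ in which every $\lambda_j$ has integer coordinates. Then $f(t)=F(z(t))$ and $f'(t)=G(z(t))$ for some $F,G\in\Alg[y_0,y_1^{\pm1},\dots,y_r^{\pm1}]$ with $F\neq0$. Write the rational function $G/F$ in lowest terms:
\[
G/F=Q/P,\qquad P,Q\in\Alg[y_0,\dots,y_r]\ \text{coprime},\quad P\neq0.
\]
Put $p(t)=P(z(t))$ and $q(t)=Q(z(t))$. From $PG=QF$ we get $pf'=qf$.

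Distinct monomials of $P$ give distinct functions $t^de^{\lambda t}$, so $p$ is nonzero. Hence there is a least $k\geq0$ with $(p^{(k)}(0),q^{(k)}(0))\neq(0,0)$. It can be computed, because the derivatives of an EP at $0$ are algebraic numbers. Now $g=p/t^k$ and $h=q/t^k$ are entire, satisfy 1), and do not both vanish at $0$. Under the conjecture, Lemma~\ref{lem:coprime} excludes every other common root.
\end{proof}

We call $(g,h)$ a \emph{reduced pair} of $f$.

\begin{example}\label{ex:pair}
The function $f(t)=1+\cos t$ touches zero at $\pi$ without changing sign. With $I^2=-1$ and $y_1=e^{It}$,
\[
F=\frac{(y_1+1)^2}{2y_1},\qquad G=\frac{I(y_1^2-1)}{2y_1},\qquad \frac GF=\frac{I(y_1-1)}{y_1+1}.
\]
So $g=e^{It}+1$ and $h=I(e^{It}-1)$ form a reduced pair.
\end{example}

\section{Sign Deciding on a Grid}

The following lemma detects roots of every multiplicity in the same way.

\begin{lemma}\label{lem:rolle}
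Let $f$ be a nonzero real EP, let $g,h$ be entire functions with $gf'=hf$, and let $a<b$.
\begin{enumerate}
\item[1)] If $g$ has no root in $[a,b]$, then neither has $f$.
\item[2)] If $h$ has no root in $[a,b]$, then $f$ has at most one root in $[a,b]$, not counting multiplicity. Moreover, $f$ has a root in $(a,b)$ if and only if
\begin{equation}\label{eq:test}
(ff')(a)<0<(ff')(b).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1) At a root of $f$ of order $\nu\geq1$, the function $f'$ has order $\nu-1$, while $gf'=hf$ has order at least $\nu$. So $g$ vanishes there.

2) Since $hf=gf'$, every root of $f'$ in $[a,b]$ is a root of $f$. Between two consecutive roots of $f$ in $[a,b]$, Rolle's Theorem would give a root of $f'$, and hence another root of $f$, which is impossible. As $f$ has finitely many roots in $[a,b]$, it has at most one.

If \eqref{eq:test} holds, then $ff'$ vanishes somewhere in $(a,b)$, and therefore so does $f$. Conversely, let $f(\tau)=0$ with $a<\tau<b$. Then $(f^2)'=2ff'$ has no root in $[a,b]$ other than $\tau$, so it has constant sign on $[a,\tau)$ and on $(\tau,b]$. Since $f^2\geq0=f(\tau)^2$, the first sign is negative and the second is positive.
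\end{proof}

To certify that $g$ or $h$ has no root in a short interval, we use a bound on its derivative.

\begin{lemma}\label{lem:bound}
Given a reduced pair $(g,h)$ and a positive integer $T$, one can compute a positive integer $M$ with $|g'|,|h'|\leq M$ on $[0,T]$.
\end{lemma}

\begin{proof}
Write $g=p/t^k$ with $p$ in the form \eqref{eq:ep}. On the circle $|t|=T+1$,
\[
|g(t)|\leq|p(t)|\leq\sum_j|c_j|\,(T+1)^{d_j}e^{|\lambda_j|(T+1)}.
\]
By the maximum principle, the sum bounds $|g|$ on the whole disc. By Cauchy's estimate on circles of radius $1$, it also bounds $|g'|$ on $[0,T]$. The same argument applies to $h$.
\end{proof}

For real EPs $f_1,\dots,f_m$, define the \emph{sign vector}
\[
\sigma(t)=(\sgn f_1(t),\dots,\sgn f_m(t))\in\{-1,0,1\}^m.
\]

\begin{algorithm}[H]
\caption{Sign vectors}\label{alg:signs}
\KwIn{Nonzero real EPs $f_1,\dots,f_m$ and a positive integer $T$}
\KwOut{The set $\sigma([0,T])$}
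$f_0\gets f_1\cdots f_m$\;
compute a reduced pair $(g_i,h_i)$ of $f_i$ for $i=0,\dots,m$\;
$M\gets$ a positive integer bounding all $|g_i'|$ and $|h_i'|$ on $[0,T]$\;
$N\gets$ the least positive integer such that $\max\{|g_i(j/N)|,|h_i(j/N)|\}>M/N$ for all $0\leq i\leq m$ and $1\leq j\leq NT$\;
$S\gets\{\sigma(j/N)\mid 0\leq j\leq NT\}$\;
\For{each cell $[a,b]=[(j-1)/N,\,j/N]$, $1\leq j\leq NT$}{
$Z\gets\{\,1\leq i\leq m : |h_i(b)|>M/N \text{ and } (f_if_i')(a)<0<(f_if_i')(b)\,\}$\;
add to $S$ the vector $\sigma(a)$ with its entries indexed by $Z$ replaced by $0$\;
}
\Return{$S$}
\end{algorithm}

\begin{theorem}\label{thm:signs}
If Algorithm~\ref{alg:signs} terminates, its output is correct. Under Schanuel's Conjecture it always terminates.
\end{theorem}

\begin{proof}
Every test in the algorithm is decidable by Lemma~\ref{lem:value}. In particular, for $g=p/t^k$ and rational $b>0$, the inequality $|g(b)|>M/N$ says that the real EP $|p(t)|^2-(M/N)^2t^{2k}$ is positive at $b$.

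\emph{Termination.} Only the search for $N$ is in question. Under the conjecture, the continuous functions $\max\{|g_i|,|h_i|\}$ are positive by Theorem~\ref{thm:pair}. They therefore have a common lower bound $\varepsilon>0$ on $[0,T]$, and every $N>M/\varepsilon$ passes the test.

\emph{Correctness.} Fix a cell $[a,b]$. On it, each $g_i$ and each $h_i$ differs from its value at $b$ by at most $M/N$. So if $|h_i(b)|>M/N$, then $h_i$ has no root in the cell. Otherwise $|g_i(b)|>M/N$, and $g_i$ has none. By Lemma~\ref{lem:rolle}, $f_0$ has at most one root in $[a,b]$, and $Z$ consists exactly of those $i\geq1$ for which $f_i$ has a root in $(a,b)$.

If $t\in(a,b)$ and $f_0(t)\neq0$, then one of $[a,t]$ and $[t,b]$ contains no root of $f_0$, so $\sigma(t)$ equals $\sigma(a)$ or $\sigma(b)$. If $f_0$ has a root $\tau\in(a,b)$, then no $f_i$ vanishes anywhere else in $[a,b]$. In that case $f_i(\tau)=0$ for $i\in Z$, while each of the remaining $f_1,\dots,f_m$ has constant sign on the cell. So the vector added for this cell is $\sigma(\tau)$. If there is no such $\tau$, then $Z=\emptyset$ and the vector added is $\sigma(a)$. Hence $S=\sigma([0,T])$.
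\end{proof}

\begin{corollary}\label{cor:decide}
Assume Schanuel's Conjecture.
\begin{enumerate}
\item[1)] Given a Boolean combination $\Phi(t)$ of sign conditions on real EPs, and an interval $J$ as in (H4), one can decide whether $\Phi(t)$ holds for some $t\in J$.
\item[2)] Given a nonzero real EP $f$ and a positive integer $T$, one can isolate the roots of $f$ in $[0,T]$.
\end{enumerate}
\end{corollary}

\begin{proof}
1) Let $\alpha,\beta$ be the endpoints of $J$. The condition $t\in J$ is expressed by the signs of the real EPs $t-\alpha$ and $t-\beta$; conjoin it with $\Phi$. Replace conditions on identically zero functions by their truth values. Run Algorithm~\ref{alg:signs} on the remaining functions, with $T$ chosen so that $J\subset[0,T]$, and check whether some vector in $S$ satisfies the formula.

2) Run the algorithm on $f$ alone. The roots are the grid points at which $f$ vanishes, together with exactly one point in the interior of each cell with $Z\neq\emptyset$.
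\end{proof}

Applied to $f\leq0$ and to $f\geq0$, part 1) decides whether $f$ is positive throughout $J$, negative throughout $J$, or neither. This is the sign-deciding problem for trigonometric-exponential polynomials considered in \cite{CG}.

\begin{example}\label{ex:signs}
Take $f$, $g$, $h$ from Example~\ref{ex:pair}, and $T=4$. On the real line, $|g'|=|h'|=1$ and $|g|^2+|h|^2=4$, so $M=N=1$ will do. At $t=0,1,2,3,4$ the function $f$ is positive, and $ff'=-(1+\cos t)\sin t$ has signs $0,-1,-1,-1,1$. Since $|h(4)|=2\sin2>1$, there is exactly one root in $[0,4]$, it lies in $(3,4)$, and $S=\{0,1\}$.
\end{example}

\section{Reachability Analysis of Linear Systems}

The solution of \eqref{eq:system} is
\[
\phi(x,t)=E(t)x+w(t),\qquad E(t)=e^{At},\qquad w(t)=E(t)\int_0^tE(-s)u(s)\,ds.
\]
Under (H1) and (H2), the entries of $E$ are real EPs, computable from the Jordan form of $A$ over $\Alg$. By the closure properties in Section 2, so are the entries of $w$.

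\subsection{Decision procedure for a single initial point}

If $X=\{x\}$ with $x$ algebraic, then the components of $\phi(x,t)$ are real EPs. Substituting them into the definition of $Y$ turns $\phi(x,t)\in Y$ into a Boolean combination of sign conditions on real EPs. Under Schanuel's Conjecture, Corollary~\ref{cor:decide} decides whether it holds for some $t\in J$.

\subsection{Decision procedure for a semi-algebraic initial set}

In the general case we eliminate $x$ before substituting.

\medskip
\noindent\textbf{Tarski's Theorem} \cite{Tarski,BPR}\textbf{.}
\emph{From a first-order formula over the ordered field $\mathbb{R}$ with real algebraic coefficients, one can compute an equivalent quantifier-free formula with real algebraic coefficients.}

\begin{theorem}\label{thm:main}
Assume Schanuel's Conjecture. There is an algorithm which, given $A,u,X,Y,J$ satisfying (H1)--(H4), decides whether $\operatorname{Post}_J(X)\cap Y\neq\emptyset$. The conjecture is needed only for termination.
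\end{theorem}

\begin{proof}
Let $B$ be an $n\times n$ matrix of real variables and $v$ a vector of $n$ real variables. By Tarski's Theorem, compute a quantifier-free formula $\Psi(B,v)$ equivalent to
\[
\exists x\ (x\in X\ \wedge\ Bx+v\in Y).
\]
Some trajectory from $X$ is in $Y$ at time $t$ exactly when $\Psi(E(t),w(t))$ holds. A polynomial with real algebraic coefficients in the entries of $E(t)$ and $w(t)$ is a real EP. So Corollary~\ref{cor:decide} decides whether $\Psi(E(t),w(t))$ holds for some $t\in J$. By Theorem~\ref{thm:signs}, any answer obtained in this way is correct without the conjecture.
\end{proof}

\begin{example}
Consider $\xi_1'=-\xi_2$, $\xi_2'=\xi_1$, with $J=[0,4]$ and
\[
X=\{x\mid(x_1-2)^2+x_2^2\leq1\},\qquad Y=\{y\mid y_1\leq-3\}.
\]
At time $t$, the image of $X$ is the closed unit disc centred at $(2\cos t,2\sin t)$. It meets $Y$ exactly when $1+\cos t\leq0$. Example~\ref{ex:signs} gives $S=\{0,1\}$, so the system is unsafe. If $X$ is replaced by its interior, the condition becomes $1+\cos t<0$, and the same set $S$ shows that the system is safe.
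\end{example}

\section{Conclusion}

Under Schanuel's Conjecture, time-bounded reachability between semi-algebraic sets is decidable for linear systems with algebraic data and trigonometric-exponential polynomial input. This includes both cases of the reachability theorem of \cite{CG}. After the initial state has been eliminated, the procedure cancels one fraction for each function, chooses a uniform grid, and evaluates signs at the grid points.

The argument gives no bound on the size of the grid, and we make no claim about running time. The real factorization and the Taylor substitution developed in \cite{CG} have other uses; they are bypassed here and are not reproved.

\end{document}
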